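\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\eff}{eff}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pk}{\mathbb{P}_k}
\newcommand{\hg}{\widehat{g}_n}
\newcommand{\ha}{\widehat{\alpha}_n}
\newcommand{\hl}{\widehat{\lambda}_n}

\begin{document}

\title{The exact asymptotic error of density power divergence splines\\ in nonparametric generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothing splines fitted by penalized density power divergence are a resistant alternative to penalized likelihood in generalized linear models. Their criterion is not convex, and existing theory only shows that some local minimizer converges at the usual rate. We determine the squared error of every global minimizer up to a factor $1+o_P(1)$. Both tuning parameters may depend on the data, and the robustness parameter may approach zero or fail to converge. The number of observations per bandwidth only has to diverge, and this condition is necessary. We also obtain optimal uniform rates, asymptotic normality and finite-sample bounds under contamination. For binary responses, the error can be smaller than that of optimally tuned penalized likelihood by an arbitrarily large factor.
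\end{abstract}

\section{Introduction}

Let $Y_1,\ldots,Y_n$ be independent responses observed at fixed points $t_1\le\cdots\le t_n$ of $[0,1]$. In a nonparametric generalized linear model (GLM), $Y_i$ has density $f_{g_0(t_i)}$, where
\begin{align}
\label{eq:glm}
f_\theta(y)=\exp\{y\theta-b(\theta)\}f_0(y),\quad \theta\in\R,
\end{align}
is a known exponential family and $g_0$ is an unknown function with a square integrable $m$th derivative. A smoothing spline estimates $g_0$ by minimizing an average loss plus the penalty $\lambda\int_0^1|g^{(m)}|^2$. It behaves like a kernel smoother with bandwidth $h=\lambda^{1/(2m)}$.

Much is known when the loss is convex. For least squares, \citet{Rice} studied the integrated squared error, \citet{Silverman} identified the equivalent kernel and \citet{Eggermont} proved optimal uniform rates. Rates for penalized likelihood were obtained by \citet{CoxOS}, \citet{Mammen} and \citet{Huang}, and for convex M-type losses by \citet{Cox} and \citet{Kal}. \citet{Shang} derived a linear representation for smooth convex losses and random designs under $nh^2\to\infty$. They deduced pointwise normality under conditions that entail $nh^{4-1/(2m)}\to\infty$. Risk bounds under contamination are available for other procedures, such as local medians \citep{Du}, $\rho$-estimators in exponential families \citep{Baraud} and the tree-based estimators of \citet{Li}. These bounds hold up to constant or logarithmic factors.

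\citet{KCV} proposed the density power divergence of \citet{Basu} as the loss. The resulting estimator is Fisher consistent, and a parameter $\alpha\ge0$ regulates its resistance, with $\alpha=0$ giving penalized likelihood. Write $\|\cdot\|$ for the $\mathcal L^2([0,1])$-norm and $\|g\|_{m,\lambda}^2=\|g\|^2+\lambda\|g^{(m)}\|^2$. Their main result, Theorem~1, states that there exists a sequence of local minimizers with
\begin{align}
\label{eq:old}
\|\hg-g_0\|_{m,\lambda}^2=O_P\{(nh)^{-1}+\lambda\}.
\end{align}
It requires that $\alpha$ converge in probability to a positive limit, and that $\lambda\to0$ be deterministic with $nh^2\to\infty$ and $nh\exp(-h^{-2})\to0$. The result does not say which local minimizer satisfies \eqref{eq:old}, although the estimator is defined as the global one. Since it gives an order of magnitude for clean data, it also leaves the efficiency and the robustness of the estimator unquantified.

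We replace \eqref{eq:old} by an asymptotic equality with explicit constants. It holds for every global minimizer, for any bounded data-dependent $\alpha\ge0$, and for any data-dependent $\lambda$ with $h\to0$ and $nh\to\infty$. Neither of the last two conditions can be dropped. The proof also gives finite-sample bounds under contamination, optimal uniform rates and a normal limit.

The main step is to show that a global minimizer is controlled near each point by the data near that point. We compare it with functions that equal $g_0$ on an interval and agree with the minimizer away from that interval. This use of minimality comes from the calculus of variations \citep{Giaquinta}, and the resulting inequality is iterated by the hole-filling method of \citet{Widman}. A bounded loss yields this inequality only where the estimator is already close to $g_0$, so large excursions need a separate argument. We bound their total effect instead of ruling them out, which is why no logarithm appears in the condition $nh\to\infty$.

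\section{The family of estimators}

\subsection{Density power divergence}

Let $\nu$ be the dominating measure in \eqref{eq:glm}. Put $\Lambda_\alpha(s)=(s^\alpha-1)/\alpha$ for $\alpha>0$ and $\Lambda_0=\log$, and define
\begin{align*}
l_\alpha(y,\theta)=\int f_\theta^{1+\alpha}d\nu-1-(1+\alpha)\Lambda_\alpha(f_\theta(y)).
\end{align*}
For $\alpha>0$ this is the loss of \citet{KCV} plus the constant $1/\alpha$, while $l_0$ is the negative log-likelihood. With $u_\theta(y)=y-b'(\theta)$ and primes denoting derivatives in $\theta$,
\begin{align}
\label{eq:score}
l_\alpha'(y,\theta)=(1+\alpha)\Big\{\int u_\theta f_\theta^{1+\alpha}d\nu-u_\theta(y)f_\theta^\alpha(y)\Big\}.
\end{align}
This score has mean zero under $f_\theta$. As in the parametric theory of \citet{Basu}, the relevant quantities are the curvature and the sandwich variance,
\begin{align*}
J_\alpha(\theta)=\E_\theta\{l_\alpha''(Y,\theta)\}=(1+\alpha)\int u_\theta^2f_\theta^{1+\alpha}d\nu,\qquad
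V_\alpha(\theta)=\frac{\Var_\theta\{l_\alpha'(Y,\theta)\}}{J_\alpha(\theta)^2}.
\end{align*}
The Schwarz inequality gives $V_\alpha\ge V_0=1/b''$.

\subsection{Smoothing spline type estimators}

To allow for outliers, we suppose that the recorded responses are real numbers $Y_1^*,\ldots,Y_n^*$ that may differ from $Y_1,\ldots,Y_n$. The data are \emph{clean} if $Y_i^*=Y_i$ for all $i$. Fix an integer $m\ge1$ and a number $A>0$, and let $\W=\W^{m,2}([0,1])$ be the Sobolev space of order $m$. For $\alpha\in[0,A]$ and $\lambda>0$, we denote by $\hg$ any global minimizer over $\W$ of
\begin{align}
\label{eq:crit}
L_n(g)=\frac1n\sum_{i=1}^nl_\alpha(Y_i^*,g(t_i))+\lambda\|g^{(m)}\|^2.
\end{align}
No bound is imposed on $g$. Throughout, $h=\lambda^{1/(2m)}$ and $N=nh$.

The expected second derivative of $L_n$ at $g_0$, for clean data, is the inner product
\begin{align*}
a(w,\phi)=\int_0^1J_\alpha(g_0(t))w(t)\phi(t)\,dt+2\lambda\langle w^{(m)},\phi^{(m)}\rangle,
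\end{align*}
where $\langle\cdot,\cdot\rangle$ is the inner product of $\mathcal L^2([0,1])$. We will approximate $\hg-g_0$ by $B+S$. The deterministic bias $B=B_{\alpha,\lambda}$ and the stochastic term $S=S_{\alpha,\lambda}$ are the elements of $\W$ that satisfy, for all $\phi\in\W$,
\begin{align}
\label{eq:BS}
a(B,\phi)=-2\lambda\langle g_0^{(m)},\phi^{(m)}\rangle,\qquad
a(S,\phi)=-\frac1n\sum_{i=1}^nl_\alpha'(Y_i^*,g_0(t_i))\phi(t_i).
\end{align}

\section{Asymptotic behaviour of the global minimizers}

\subsection{The exact error}

We work under three assumptions.
\begin{itemize}
\item[(A1)] The measure $\nu$ is Lebesgue measure or counting measure on the integers, $f_0$ is not a point mass, and $\sup_{\theta,y}f_\theta(y)<\infty$.
\item[(A2)] The function $g_0$ belongs to $\W$ and $\|g_0\|_{m,1}\le R$.
\item[(A3)] The distribution function $Q_n$ of the design satisfies $\sup_{t\in[0,1]}|Q_n(t)-t|\le D/n$.
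\end{itemize}
The bound in (A1) is part of condition (A3) of \citet{KCV}, and our (A3) is equivalent to their design condition (A6). Their other regularity conditions need not be assumed. The letters $c$ and $C$ denote positive constants that may change between appearances. Unless stated otherwise, they depend only on the family and on $m,A,R,D$. Statements about arbitrary minimizers are understood in outer probability.

Assumption (A1) holds for Gaussian responses and for every non-degenerate family \eqref{eq:glm} on the integers, including the binomial and Poisson families. Two cases will be used later.

\begin{example}[Gaussian responses]
With unit variance, $J_\alpha=(2\pi)^{-\alpha/2}(1+\alpha)^{-1/2}$ and $V_\alpha=(1+\alpha)^3(1+2\alpha)^{-3/2}$. Neither depends on $\theta$.
\end{example}

\begin{example}[Binary responses]
\label{ex:bin}
With $p=1/(1+e^{-\theta})$,
\begin{align*}
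J_\alpha(\theta)=p(1-p)\varpi(\theta),\qquad \varpi(\theta)=(1+\alpha)\{p(1-p)^\alpha+(1-p)p^\alpha\}.
\end{align*}
Every centred function of a binary variable is a multiple of $y-p$. Hence $V_\alpha=1/\{p(1-p)\}$ for all $\alpha$.
\end{example}

For $j=0,\ldots,m$, define
\begin{align*}
\kappa_j=\frac1{2\pi}\int_\R\frac{x^{2j}\,dx}{(1+x^{2m})^2},\qquad
v_j(\alpha)=\kappa_j\int_0^1V_\alpha(g_0(t))\Big\{\frac{J_\alpha(g_0(t))}2\Big\}^{(2j+1)/(2m)}dt,
\end{align*}
and put
\begin{align*}
r^2=r^2(\alpha,\lambda)=\frac{v_0(\alpha)+v_m(\alpha)}{n\lambda^{1/(2m)}}+\|B_{\alpha,\lambda}\|_{m,\lambda}^2.
\end{align*}
Our main result is the following.

\begin{theorem}
\label{thm:1}
Assume (A1)--(A3) and clean data. Let $\ha\in[0,A]$ and $\hl>0$ be any random variables such that
\begin{align}
\label{eq:range}
\hl\xrightarrow{P}0\quad\text{and}\quad n\hl^{1/(2m)}\xrightarrow{P}\infty,
\end{align}
and take $(\alpha,\lambda)=(\ha,\hl)$. With probability tending to one, \eqref{eq:crit} has a global minimizer. Uniformly over all global minimizers,
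\begin{align}
\label{eq:exact}
\|\hg-g_0\|_{m,\lambda}^2=\{1+o_P(1)\}\,r^2,
\end{align}
and, for $j=0,\ldots,m$,
\begin{align}
\label{eq:exactj}
h^{2j}\|\hg^{(j)}-g_0^{(j)}\|^2=\frac{v_j(\alpha)}{nh}+h^{2j}\|B^{(j)}\|^2+o_P(r^2).
\end{align}
\end{theorem}

Taking $\phi=B$ in \eqref{eq:BS} gives $\|B\|^2_{m,\lambda}\le C\lambda$, so \eqref{eq:exact} implies \eqref{eq:old}. The permitted range of penalties grows from $\lambda\gg n^{-m}$ to $\lambda\gg n^{-2m}$. Proposition~\ref{prop:1} shows that it cannot grow further, whichever stationary point is chosen.

\begin{prop}
\label{prop:1}
Assume (A1), (A2), clean data and $t_i=i/(n+1)$. Let $\lambda=\lambda_n$ be deterministic. Suppose that $n\lambda^{1/(2m)}$ is bounded, or that $\inf_n\lambda_n>0$ and $g_0^{(m)}\ne0$. Then there is a $c'>0$ such that, with probability tending to one, $\|g-g_0\|_{m,\lambda}\ge c'$ for every $\alpha\in[0,A]$ and every stationary point $g$ of \eqref{eq:crit}.
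\end{prop}

For penalties of the usual order, the bias of a fixed $g_0$ is negligible. The rates for derivatives in Corollary~1 of \citet{KCV} then become limits.

\begin{cor}
\label{cor:1}
Under the conditions of Theorem~\ref{thm:1}, if $\hl=O_P(n^{-2m/(2m+1)})$, then
\begin{align*}
nh^{2j+1}\|\hg^{(j)}-g_0^{(j)}\|^2-v_j(\ha)\xrightarrow{P}0,\quad(j=0,\ldots,m).
\end{align*}
\end{cor}

\subsection{Contamination, uniform convergence and normality}

We measure local contamination and local roughness by
\begin{align*}
\varepsilon=\sup_I\frac{\#\{i:t_i\in I,\ Y_i^*\ne Y_i\}}{nh},\qquad
\beta=h^{m-1/2}\sup_I\Big(\int_I|g_0^{(m)}|^2\Big)^{1/2},
\end{align*}
where $I$ ranges over the subintervals of $[0,1]$ of length at most $h$. Put $\gamma=\varepsilon/\alpha$, with $0/0=0$. We call $(Y^*,\alpha,\lambda)$ \emph{admissible} if $\alpha\in[0,A]$ and $\max\{h,N^{-1},\gamma\}\le c_0$, where $c_0$ is the constant in the next theorem. The positions and values of the outliers may depend on the entire clean sample.

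\begin{theorem}
\label{thm:2}
Under (A1)--(A3), there is a constant $c_0>0$ for which the following hold.
\begin{itemize}
\item[(i)] There are an event $\Omega_n$ and a random variable $\Gamma_n$, determined by $Y_1,\ldots,Y_n$, with $\Pr(\Omega_n^c)\le Ce^{-cn}$ and $\E\{\Gamma_n^2\}\le C$. On $\Omega_n$, for all admissible $(Y^*,\alpha,\lambda)$, global minimizers exist and each satisfies
\begin{align}
\|\hg-g_0\|_{m,\lambda}^2&\le C(\Gamma_n/N+\lambda+\gamma^2),\label{eq:finite}\\
\|\hg-g_0-B-S\|_{m,\lambda}&\le C(\Gamma_n/N+\gamma^2+\beta\|\hg-g_0\|_{m,\lambda}).\label{eq:bahadur}
\end{align}
\item[(ii)] Fix $\lambda$ and $x\ge1$ with $h\le c_0$ and $x+\log(1/h)\le c_0N$. With probability at least $1-Ce^{-x}$, for all $Y^*$ and $\alpha$ such that $(Y^*,\alpha,\lambda)$ is admissible, the global minimizer is unique and
\begin{align*}
\max_{0\le j<m}h^j\|\hg^{(j)}-g_0^{(j)}\|_\infty\le C\Big[\Big\{\frac{x+\log(1/h)}{nh}\Big\}^{1/2}+\beta+\gamma\Big].
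\end{align*}
\end{itemize}
\end{theorem}

For clean data and $h\asymp(\log n/n)^{1/(2m)}$, part (ii) gives the uniform rate $(\log n/n)^{(2m-1)/(4m)}$, compared with $n^{-(2m-1)/(4m+2)}$ in \citet{KCV}. If $g_0^{(m)}$ is bounded, then $\beta=O(h^m)$, and $h\asymp(\log n/n)^{1/(2m+1)}$ gives the optimal rate $(\log n/n)^{m/(2m+1)}$ of \citet{Stone}. The proof also shows that, under the conditions of \eqref{eq:old}, the local minimizer found there is the global one with probability tending to one.

Suppose next that each response is replaced independently with probability $\epsilon$, and let $h\asymp n^{-1/(2m+1)}$. By Bernstein's inequality, $\varepsilon\le C(\epsilon+N^{-1}\log n)$ with probability tending to one. For fixed $\alpha>0$ and sufficiently small $\epsilon$, the squared error in \eqref{eq:finite} is therefore $O_P(n^{-2m/(2m+1)}+\epsilon^2)$. This is the minimax rate found by \citet{Du} for additive noise.

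\begin{theorem}
\label{thm:3}
Assume (A1)--(A3) and clean data. Let $\lambda\to0$ be deterministic with $nh\to\infty$ and $nh\beta^4\to0$, and let $\ha\in[0,A]$ converge in probability to $\alpha_0\ge0$. Then, for every $t\in(0,1)$,
\begin{align*}
(nh)^{1/2}\{\hg(t)-g_0(t)-B_{\ha,\lambda}(t)\}\xrightarrow{d}
\mathcal N\Big(0,\ \kappa_0V_{\alpha_0}(g_0(t))\{J_{\alpha_0}(g_0(t))/2\}^{1/(2m)}\Big).
\end{align*}
The bias term may be omitted if $nh\beta^2\to0$.
\end{theorem}

Since $\beta=o(h^{m-1/2})$, the condition $nh\beta^4\to0$ holds whenever $\lambda=O(n^{-2m/(2m+1)})$.

\subsection{Efficiency}

The functions $v_j$ are continuous. By Corollary~\ref{cor:1}, any $\ha\xrightarrow{P}0$ thus gives the same first-order error as penalized likelihood, however slowly it converges. By \eqref{eq:finite}, contamination then adds at most a multiple of $\varepsilon^2/\ha^2$ to the error bound, as long as this ratio is small. For fixed $\alpha>0$, a fair comparison lets each estimator use its own best penalty.

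\begin{cor}
\label{cor:2}
Assume the conditions of Theorem~\ref{thm:1} with $\alpha$ fixed. Suppose that $g_0\in\W^{2m,2}([0,1])$, $g_0^{(2m)}\ne0$ and $g_0^{(j)}(0)=g_0^{(j)}(1)=0$ for $m\le j<2m$. Then
\begin{align*}
\|\hg-g_0\|^2=\{1+o_P(1)\}\Big\{\frac{v_0(\alpha)}{nh}+s(\alpha)h^{4m}\Big\},\qquad
s(\alpha)=4\int_0^1\frac{|g_0^{(2m)}(t)|^2}{J_\alpha(g_0(t))^2}dt.
\end{align*}
Minimizing the leading term over $h$ gives the efficiency relative to penalized likelihood,
\begin{align*}
\eff(\alpha)=\Big\{\frac{v_0(0)^{4m}s(0)}{v_0(\alpha)^{4m}s(\alpha)}\Big\}^{1/(4m+1)}.
\end{align*}
For Gaussian responses, $\eff(\alpha)=V_\alpha^{-4m/(4m+1)}$. For binary responses and every $\alpha>0$, the supremum of $\eff(\alpha)$ over such $g_0$ is infinite and the infimum is zero.
\end{cor}

Efficiencies above one are possible because $\alpha$ changes the local bandwidth $\{2\lambda/J_\alpha(g_0(t))\}^{1/(2m)}$. For binary responses this is its only first-order effect, by Example~\ref{ex:bin}. This is in line with the good performance of $\alpha=1$ on clean binary data in the simulations of \citet{KCV}, although their errors are measured on the scale of the mean.

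\section{Discussion}

The global minimizers of the penalized density power divergence admit a full first-order theory, even though the criterion is not convex. Because this theory is uniform in $(\alpha,\lambda)$, it applies to any tuning rule for which \eqref{eq:range} can be checked. We have not checked it for a particular information criterion, nor studied whether a particular algorithm finds the global minimizer.

The constant $c_0$ in Theorem~\ref{thm:2} is not a sharp breakdown point. Families with a restricted parameter space, such as the exponential distribution, fall outside (A1). It would be of interest to extend the argument to these families and to lower-rank penalized splines.

\appendix
\section{Appendix: notation and auxiliary results}

In Appendices A and B, $(Y^*,\alpha,\lambda)$ is admissible. We decrease $c_0$ finitely many times, and the other constants do not depend on it.

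Let $\ell$ be the power of two in $(h/2,h]$. Partition $[0,1]$ into consecutive cells $I_1,\ldots,I_T$ of length $\ell$, so that $T=1/\ell$. Quantities attached to a cell index outside $\{1,\ldots,T\}$ are zero. Put
\begin{align*}
\Pk X_i=\frac1{n\ell}\sum_{i:t_i\in I_k}X_i,\qquad
[w]_k^2=\ell^{2m-1}\int_{I_k}|w^{(m)}|^2,\qquad
|w|_k^2=\frac1\ell\int_{I_k}w^2+[w]_k^2.
\end{align*}
Note that $[g_0]_k\le\beta\le Rh^{1/2}$. Rescaling the Sobolev inequalities on the unit interval gives
\begin{align}
\label{eq:sob}
\max_{j<m}\ell^j\sup_{I_k}|w^{(j)}|+\int_{I_k}|w'|\le C|w|_k,\qquad
|w\phi|_k\le C|w|_k|\phi|_k,\qquad
\ell\sum_k|w|_k^2\asymp\|w\|_{m,\lambda}^2.
\end{align}
By (A3) and integration by parts, for absolutely continuous $\phi$,
\begin{align}
\label{eq:quad}
\Big|\Pk\phi(t_i)-\frac1\ell\int_{I_k}\phi\Big|\le\frac CN\Big(\sup_{I_k}|\phi|+\int_{I_k}|\phi'|\Big).
\end{align}
In particular each cell contains at most $CN$ design points, and
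\begin{align}
\label{eq:norms}
h\|w\|_\infty^2+\frac1n\sum_{i=1}^nw(t_i)^2+\max_{j\le m}h^{2j}\|w^{(j)}\|^2\le C\|w\|_{m,\lambda}^2.
\end{align}

Let $(\chi_k)_{k\in\mathbb Z}$ be a smooth partition of unity, obtained by translating and rescaling a fixed function, with $\chi_k$ supported in $((k-1)\ell,(k+1)\ell)$. For integers $p<q$, the function $\chi_{p,q}=\sum_{p\le k<q}\chi_k$ equals one on $I_k$ if $p<k<q$ and zero on $I_k$ if $k\notin[p,q]$. Fix $C_1\ge1$ such that $|(1-\chi_{p,q})w|_k\le C_1|w|_k$ always holds. Fix also a compact interval $\Theta$ that contains $g_0(t)+w(t)$ whenever $t\in I_k$ and $|w|_k\le C_1$.

The first lemma collects bounds on the loss that remain valid as $\alpha\to0$.

\begin{lemma}
\label{lem:loss}
Let $H(y)=1+|y|+|\log f_0(y)|$. Uniformly in $\alpha\in[0,A]$ and $\theta\in\Theta$:
\begin{itemize}
\item[(a)] $\E_\theta\{e^{cH(Y)}\}\le C$. The functions $J_\alpha(\theta)$ and $V_\alpha(\theta)$ lie in $[c,C]$ and are Lipschitz in $(\alpha,\theta)$.
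\item[(b)] $|\partial_\theta^kl_\alpha(y,\theta)|\le C\min\{H(y),1/\alpha\}$ for $k=1,2,3$, and $|\partial_\alpha^j\partial_\theta^kl_\alpha(y,\theta)|\le CH(y)^4$ for $j,k\in\{1,2\}$.
\item[(c)] For every $\theta'\in\R$, the difference $l_\alpha(y,\theta')-l_\alpha(y,\theta)$ is at least $-CH(y)$, and its absolute value is at most $C/\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
The identity $f_\theta(y)=f_{\theta\pm2}(y)\exp\{\mp2y+b(\theta\pm2)-b(\theta)\}$ and (A1) give $f_\theta(y)\le Ce^{-2|y|}$. Hence $\E_\theta\{e^{|Y|}\}$ and $\E_\theta\{f_\theta^{-1/2}(Y)\}=\int f_\theta^{1/2}d\nu$ are bounded. This gives the exponential moment and justifies differentiation under the integral sign. The functions $J_\alpha(\theta)$ and $V_\alpha(\theta)$ are thus smooth and positive on a compact set, which proves (a).

The integral in \eqref{eq:score} has bounded derivatives. The function $u_\theta f_\theta^\alpha$ has first and second $\theta$-derivatives
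\begin{align*}
(\alpha u_\theta^2-b'')f_\theta^\alpha,\qquad(\alpha^2u_\theta^3-3\alpha b''u_\theta-b''')f_\theta^\alpha.
\end{align*}
With $z=1+|y|$, all three functions are bounded in absolute value by $Cz(1+\alpha z)^2e^{-2\alpha z}\le C\min\{z,1/\alpha\}$. Each differentiation of $f_\theta^\alpha$ in $\alpha$ produces a factor $\log f_\theta$, and $|\log f_\theta|\le CH$. This proves (b).

By (A1), $-C\le l_\alpha(y,\theta')\le C/\alpha$ for all $\theta'\in\R$. Since $\Lambda_\alpha\ge\log$, we also have $l_\alpha(y,\theta)\le CH(y)$ for $\theta\in\Theta$. This proves (c).
\end{proof}

By part (a), $a(w,w)\asymp\|w\|^2_{m,\lambda}$. The next lemma bounds the clean excess loss on a cell,
\begin{align*}
D_k(w)=\Pk\{l_\alpha(Y_i,g_0(t_i)+w(t_i))-l_\alpha(Y_i,g_0(t_i))\},
\end{align*}
without restricting the size of $w$. Its proof uses a compactification in the manner of \citet{Wald}.

\begin{lemma}
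\label{lem:far}
For every $\delta>0$ there is a $d=d(\delta)>0$ with the following property. Given $K,\eta_1>0$, there is an event, determined by the clean responses in $I_k$, on which
\begin{align*}
D_k(w)\ge d\,\Pk\mathbf 1\{|w(t_i)|\ge\delta\}-\eta_1
\end{align*}
for all $\alpha\in[0,A]$ and all $w$ with $[w]_k\le K$. It has probability at least $1-Ce^{-cN}$, where $c$ and $C$ may depend on $\delta,K,\eta_1$.
\end{lemma}

\begin{proof}
Let $\theta_0\in\Theta$, $\theta\in\R$ and $\tau\in(0,1/2]$. Put $p=f_{\theta_0}$, $q=\max\{f_\theta,\tau p\}$ and $F=\Lambda_\alpha(q)-\Lambda_\alpha(p)$. Then
\begin{align}
\label{eq:trunc}
l_\alpha(y,\theta)-l_\alpha(y,\theta_0)\ge\int(f_\theta^{1+\alpha}-p^{1+\alpha})d\nu-(1+\alpha)F(y).
\end{align}
Under $p$, the expectation of the right-hand side is
\begin{align*}
(1+\alpha)\int\Big\{\int_p^q(s-p)s^{\alpha-1}ds\Big\}d\nu-\int(q^{1+\alpha}-f_\theta^{1+\alpha})d\nu.
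\end{align*}
The last integral is at most $C\tau$. The expression in braces is non-negative. Where $z=(1-q/p)_+$ is positive, it equals $p^{1+\alpha}\int_0^zs(1-s)^{\alpha-1}ds\ge2^{-A-3}p^{1+\alpha}z^2$.

The family has monotone likelihood ratio, so the total variation distance $\int(p-f_\theta)_+d\nu$ increases as $\theta$ moves away from $\theta_0$. By compactness of $\Theta$, it is at least some $4d_1>0$ when $|\theta-\theta_0|\ge\delta$. Since $z\ge(1-f_\theta/p)_+/2$, we then have $\E_{\theta_0}\{z\}\ge2d_1$. Choose $d_2\in(0,1)$ so small that $\Pr_{\theta_0}\{p(Y)<d_2\}\le d_2^{1/2}\int p^{1/2}d\nu\le d_1$. Then $\E_{\theta_0}\{p^\alpha z^2\}\ge d_2^Ad_1^2$. The expectation of the right-hand side of \eqref{eq:trunc} is therefore at least
\begin{align*}
d\,\mathbf 1\{|\theta-\theta_0|\ge\delta\}-C\tau,\qquad d=2^{-A-3}d_2^Ad_1^2.
\end{align*}
Fix $\tau$ with $C\tau\le\eta_1/2$. Let $F_i$ be $F(Y_i)$ for $\theta_0=g_0(t_i)$ and $\theta=g(t_i)$, where $g=g_0+w$. It remains to bound $(1+A)|\Pk(F_i-\E F_i)|$ by $\eta_1/2$, uniformly in $\alpha$ and $w$.

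We have $|F|\le CH$, because $\log(\tau p)\le\Lambda_\alpha(q)\le C$. For each $y$ with $f_0(y)>0$, the function $\theta\mapsto f_\theta(y)$ is bounded and log-concave, so it has limits at $\pm\infty$. Hence $F(y)$ extends to a continuous function of $(\alpha,\arctan\theta,\theta_0)$ on the compact set $[0,A]\times[-\pi/2,\pi/2]\times\Theta$. Let $\omega_\sigma(y)\le CH(y)$ be its modulus of continuity at distance $2\sigma$ in the maximum metric. All $f_{\theta_0}$ with $\theta_0\in\Theta$ are dominated by a multiple of the sum of the densities at the endpoints of $\Theta$. Dominated convergence thus gives $\sup_{\theta_0\in\Theta}\E_{\theta_0}\{\omega_\sigma(Y)\}\to0$ as $\sigma\to0$.

Let $P$ be the Taylor polynomial of $g$ of degree $m-1$ at the left endpoint of $I_k$. The supremum and the total variation of $g-P$ on $I_k$ are at most $[g]_k\le K+R$. It follows that
\begin{align*}
\int_{I_k}|(\arctan g)'|\le\int_{I_k}|(g-P)'|+C\int_{I_k}\frac{|P'|}{1+P^2}\le C,
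\end{align*}
since $P$ has at most $m$ monotone pieces. We can therefore split $I_k$ into at most $C/\sigma$ intervals on which $\arctan g$ and $g_0$ oscillate by at most $\sigma$. On each interval, replace $(\alpha,\arctan g(t_i),g_0(t_i))$ by a single point of a fixed finite $\sigma$-net. This changes $\Pk(F_i-\E F_i)$ by at most $\Pk\{\omega_\sigma(Y_i)+\E\omega_\sigma(Y_i)\}$. For a small fixed $\sigma$, Bernstein's inequality makes this at most $\eta_1/\{4(1+A)\}$ with probability at least $1-Ce^{-cN}$.

What is left consists of at most $C/\sigma$ centred sums, each taken over a block of consecutive observations at one net point. There are at most $C_\sigma N^2$ possible sums. By Bernstein's inequality and the union bound, all of them are smaller than any prescribed positive multiple of $\sigma\eta_1n\ell$ with probability at least $1-Ce^{-cN}$. This completes the proof.
\end{proof}

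We now write $L_n(g_0+w)-L_n(g_0)=\ell\sum_k\mathcal E_k(w)$, where
\begin{align*}
\mathcal E_k(w)=\Pk\{l_\alpha(Y_i^*,g_0(t_i)+w(t_i))-l_\alpha(Y_i^*,g_0(t_i))\}+\frac\lambda\ell\int_{I_k}\{|w^{(m)}|^2+2g_0^{(m)}w^{(m)}\}.
\end{align*}

\begin{lemma}
\label{lem:cell}
There are independent variables $\zeta_1,\ldots,\zeta_T\ge0$, determined by $\ell$ and the clean responses, and a constant $c_1>0$ such that $\E\{e^{c_1N\zeta_k}\}\le C$ and the following holds. With $\xi_k=\zeta_k+[g_0]_k^2+\gamma^2$ and $e_k(w)=\min\{|w|_k^2,1\}+[w]_k^2$,
\begin{align}
\mathcal E_k(w)&\ge c\,e_k(w)-C\xi_k&&\text{for all }w\in\W,\label{eq:low}\\
\mathcal E_k(w)&\le C(|w|_k^2+\xi_k)&&\text{if }|w|_k\le C_1.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Write $J(t)=J_\alpha(g_0(t))$, $\psi_i=l_\alpha'(Y_i,g_0(t_i))$ and $H_k=\Pk H(Y_i)$. Define
\begin{align*}
Z_k=\sup_{\alpha\in[0,A]}\max_{s\le n}\Big[\big|\Pk\mathbf 1\{i\le s\}\psi_i\big|+\big|\Pk\mathbf 1\{i\le s\}\{l_\alpha''(Y_i,g_0(t_i))-J(t_i)\}\big|\Big].
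\end{align*}
Then $Z_k\le CH_k$. The summands and their $\alpha$-derivatives are centred. The inequality
\begin{align}
\label{eq:supalpha}
\sup_{\alpha\in[0,A]}|X(\alpha)|\le|X(0)|+\int_0^A|\partial_\alpha X(\alpha)|\,d\alpha,
\end{align}
Doob's inequality and Lemma~\ref{lem:loss} give $\E\{Z_k\}\le CN^{-1/2}$. Following \citet{Yurinskii}, expose the responses one at a time. The martingale differences of $Z_k$ are bounded by $C\{H(Y_i)+\E H(Y_i)\}/N$. Hence $\E\exp\{x(Z_k-\E Z_k)\}\le\exp(Cx^2/N)$ for $0\le x\le cN$, and
\begin{align}
\label{eq:Ztail}
\Pr(Z_k>z)\le Ce^{-cNz^2},\quad 0\le z\le1.
\end{align}

Summation by parts, \eqref{eq:sob}, \eqref{eq:quad} and Lemma~\ref{lem:loss}(b) show that, for $|w|_k\le C_1$ and all $\phi\in\W$,
\begin{align}
|\Pk l_\alpha'(Y_i^*,g_0(t_i))\phi(t_i)|&\le C(Z_k+\gamma)|\phi|_k,\label{eq:E1}\\
\Big|\Pk l_\alpha''(Y_i^*,g_0(t_i)+w(t_i))\phi(t_i)-\frac1\ell\int_{I_k}J\phi\Big|&\le C(Z_k+N^{-1}+\gamma+H_k|w|_k)|\phi|_k.\label{eq:E2}
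\end{align}
Here $\gamma$ accounts for replacing $Y_i^*$ by $Y_i$, and $H_k|w|_k$ for replacing $w$ by zero.

Choose $C_2$ with $\Pr(H_k>C_2)\le e^{-cN}$. Apply \eqref{eq:E2} to $\phi^2$. There is a $\delta\in(0,1)$ such that the second derivative of $\mathcal E_k$ satisfies
\begin{align}
\label{eq:hess}
\mathcal E_k''(w)(\phi,\phi)\ge c|\phi|_k^2\quad\text{if }H_k\le C_2\text{ and }\max\{Z_k,|w|_k,c_0\}\le\delta.
\end{align}
By Lemma~\ref{lem:loss}(c), there is a $C_3$ with $D_k(w)\ge-C_3$ for all $w$ when $H_k\le C_2$. Let $\mathcal G_k$ be the intersection of $\{H_k\le C_2,\ Z_k\le\delta\}$ with the event of Lemma~\ref{lem:far}, applied with $\delta/8$ in place of $\delta$ and with
\begin{align*}
K^2=4(C_3+1),\qquad 2\eta_1=\min\{\delta^2/128,\ d(\delta/8)/(8m^2)\}.
\end{align*}
Then $\Pr(\mathcal G_k^c)\le Ce^{-cN}$. Set $\zeta_k=Z_k^2$ on $\mathcal G_k$ and $\zeta_k=1+H_k$ on $\mathcal G_k^c$. For small $c_1$, the contribution of $\mathcal G_k$ to $\E\{e^{c_1N\zeta_k}\}$ is bounded, by \eqref{eq:Ztail}. By the Schwarz inequality, that of $\mathcal G_k^c$ is at most $Ce^{Cc_1N-cN/2}$, which is also bounded for small $c_1$.

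By \eqref{eq:E1}, $|\mathcal E_k'(0)w|\le C(Z_k+\gamma+[g_0]_k)|w|_k$. By \eqref{eq:E2}, the second-order Taylor remainder is at most $C(1+H_k)|w|_k^2$ when $|w|_k\le C_1$. These two bounds give \eqref{eq:up} both on $\mathcal G_k$ and off it. The first bound and \eqref{eq:hess} give \eqref{eq:low} on $\mathcal G_k$ when $|w|_k\le\delta$.

For the other cases we use $1\le\lambda/\ell^{2m}\le4^m$ and Lemma~\ref{lem:loss}(c) to obtain
\begin{align}
\label{eq:crude}
\mathcal E_k(w)\ge D_k(w)+\tfrac12[w]_k^2-C(\gamma+[g_0]_k^2).
\end{align}
Off $\mathcal G_k$ this implies \eqref{eq:low}, since $D_k(w)\ge-CH_k$ and $\zeta_k=1+H_k$. On $\mathcal G_k$, for $|w|_k>\delta$, we claim that
\begin{align}
\label{eq:claim}
D_k(w)+\tfrac12[w]_k^2\ge c(1+[w]_k^2).
\end{align}
If $[w]_k>K$, this follows from $D_k(w)\ge-C_3$. If $\delta/8\le[w]_k\le K$, it follows from $D_k(w)\ge-\eta_1$. If $[w]_k<\delta/8$, then on $I_k$ the function $w$ is within $\delta/8$ of a polynomial $P$ of degree less than $m$, and $\sup_{I_k}|P|\ge\delta/2$. Markov's inequality $\sup_{I_k}|P'|\le2m^2\ell^{-1}\sup_{I_k}|P|$ shows that $|w|\ge\delta/8$ on a subinterval of length $\ell/(4m^2)$. For small $c_0$ this subinterval contains at least $n\ell/(8m^2)$ design points, so $D_k(w)\ge\eta_1$. This proves \eqref{eq:claim}. Inserting it in \eqref{eq:crude} and using $C\gamma\le c/2+C'\gamma^2$ gives \eqref{eq:low}.
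\end{proof}

The following is a discrete form of hole filling.

\begin{lemma}
\label{lem:hole}
Let $(e_k)$ and $(\xi_k)$ be non-negative, finitely supported sequences on $\mathbb Z$. Suppose that, for some $C_*\ge2$,
\begin{align}
\label{eq:cacc}
\sum_{k=p}^qe_k\le C_*\Big(e_p+e_q+\sum_{k=p}^q\xi_k\Big)\quad\text{whenever }p<q\text{ and }e_p,e_q<1.
\end{align}
Put $\rho=1-1/C_*$. If $e_k<1$, then $e_k\le C\sum_j\rho^{|j-k|}(\xi_j+\mathbf 1\{e_j\ge1\})$, where $C$ depends only on $C_*$.
\end{lemma}

\begin{proof}
Let $M\ge1$ be the distance from $k$ to $\{j:e_j\ge1\}$. Put $\Sigma_s=\sum_{|j-k|\le s}e_j$ and $\Xi_s=\sum_{|j-k|\le s}\xi_j$. For $1\le s<M$, \eqref{eq:cacc} reads $\Sigma_s\le C_*(\Sigma_s-\Sigma_{s-1}+\Xi_s)$, that is, $\Sigma_{s-1}\le\rho\Sigma_s+\Xi_s$. Hence, for $0\le s<M$,
\begin{align*}
e_k\le\rho^s\Sigma_s+\sum_{i=1}^s\rho^{i-1}\Xi_i\le\rho^s\Sigma_s+C\sum_j\rho^{|j-k|}\xi_j.
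\end{align*}
If $M=\infty$, let $s\to\infty$. Otherwise take $s=M-1$ and use $\Sigma_{M-1}\le C_*(2+\Xi_{M-1})$.
\end{proof}

\begin{lemma}
\label{lem:lin}
There is a constant $\rho_1\in(0,1)$ with the following property. If $z_k\ge0$ and $|a(w,\phi)|\le\ell\sum_kz_k|\phi|_k$ for all $\phi\in\W$, then
\begin{align*}
|w|_k^2\le C\sum_j\rho_1^{|j-k|}z_j^2,\qquad\|w\|_{m,\lambda}^2\le C\ell\sum_kz_k^2.
\end{align*}
\end{lemma}

\begin{proof}
Taking $\phi=\chi_{p,q}w$ gives $c\sum_{p<k<q}|w|_k^2\le C(|w|_p^2+|w|_q^2)+C\sum_{k=p}^qz_k|w|_k$. Young's inequality yields \eqref{eq:cacc} for all $p<q$, with $e_k=|w|_k^2$ and $\xi_k=z_k^2$. By homogeneity we may assume that all $e_k<1$. Lemma~\ref{lem:hole} gives the first bound, and summation gives the second.
\end{proof}

\section{Proof of Theorem 2}

The next lemma is the localization announced in the introduction. For $\eta>0$ and $1\le k\le T$, let
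\begin{align*}
W_k=\max\Big\{\sum_{j\in\mathcal I}\zeta_j:\ \mathcal I\ni k\text{ is an interval of integers and }\sum_{j\in\mathcal I}\zeta_j\ge\eta|\mathcal I|\Big\},
\end{align*}
with $\max\emptyset=0$. Thus $W_k$ is either zero or at least $\eta$.

\begin{lemma}
\label{lem:local}
There are constants $\eta,\rho\in(0,1)$ such that, on $\Omega(\ell)=\{\sum_k\zeta_k<\eta T\}$, global minimizers exist and each satisfies
\begin{align}
\label{eq:local}
|\hg-g_0|_k^2\le C\Big(U_k+\sum_j\rho^{|j-k|}[g_0]_j^2+\gamma^2\Big),\qquad U_k=\sum_j\rho^{|j-k|}(\zeta_j+W_j^{2m}).
\end{align}
Moreover, $\Pr\{\Omega(\ell)^c\}\le e^{-cn}$ and $\E\{W_k^{4m}\}\le Ce^{-cN}$.
\end{lemma}

\begin{proof}
Suppose first that $\hg$ is a global minimizer. Put $w=\hg-g_0$ and $e_k=e_k(w)$, and let $p<q$ satisfy $e_p,e_q<1$. The competitor $(1-\chi_{p,q})w$ vanishes on the cells strictly between $p$ and $q$, and equals $w$ on the cells outside $[p,q]$. Minimality and \eqref{eq:up} give
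\begin{align*}
\sum_{k=p}^q\mathcal E_k(w)\le\mathcal E_p((1-\chi_{p,q})w)+\mathcal E_q((1-\chi_{p,q})w)\le C(e_p+e_q+\xi_p+\xi_q).
\end{align*}
Together with \eqref{eq:low}, this proves \eqref{eq:cacc} for some $C_*\ge2$. We take $C_*$ at least as large as the ratio $C/c$ in \eqref{eq:low}. Set $\rho=1-1/C_*$ and $\eta=1/(48C_*^2)$, and decrease $c_0$ so that $\beta^2+\gamma^2\le\eta$. Then $\xi_k\le\zeta_k+\eta$.

Consider a cell with $e_k\ge1$. Let $p<k<q$ be the nearest indices with $e_p,e_q\le1/(4C_*)$, so that $0\le p$ and $q\le T+1$. Put $\mathcal I=\{p,\ldots,q\}$ and $\Sigma=\sum_{j\in\mathcal I}e_j$. Since $\Sigma\ge1$, \eqref{eq:cacc} gives
\begin{align*}
\Sigma\le2C_*\sum_{j\in\mathcal I}\xi_j\le2C_*\sum_{j\in\mathcal I}\zeta_j+\frac{|\mathcal I|}{24C_*}.
\end{align*}
On the other hand, $\Sigma\ge(|\mathcal I|-2)/(4C_*)\ge|\mathcal I|/(12C_*)$. Therefore $\Sigma\le4C_*\sum_{\mathcal I}\zeta_j$ and $\sum_{\mathcal I}\zeta_j\ge\eta|\mathcal I|$. It follows that
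\begin{align*}
W_k\ge\eta,\qquad|\mathcal I|+\Sigma\le CW_k.
\end{align*}
On $\Omega(\ell)$ we cannot have both $p=0$ and $q=T+1$. So one of $p,q$ indexes an actual cell, on which the cell norm of $w$ is less than one. Taylor's formula from that cell and \eqref{eq:sob} give
\begin{align*}
\sup_{I_k}|w|\le C|\mathcal I|^{m-1}+|\mathcal I|^{m-1/2}\Sigma^{1/2}\le CW_k^m.
\end{align*}
Since also $[w]_k^2\le\Sigma$, this proves \eqref{eq:local} when $e_k\ge1$. It shows as well that $\mathbf 1\{e_j\ge1\}\le(W_j/\eta)^{2m}$ for all $j$. When $e_k<1$ we have $|w|_k^2\le e_k$, and \eqref{eq:local} follows from Lemma~\ref{lem:hole}.

For existence, let $w$ be any function with $L_n(g_0+w)\le L_n(g_0)$. On $\Omega(\ell)$, \eqref{eq:low} gives $\sum_ke_k(w)\le2C_*\eta T<T$. This bounds $\|w^{(m)}\|$ and forces $|w|_k<1$ for some $k$. The set of such $w$ is thus bounded in $\W$. As $L_n$ is weakly lower semicontinuous, it attains its infimum.

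Finally, for an interval $\mathcal I$ of $s$ integers and $z\ge0$, Lemma~\ref{lem:cell} and independence give
\begin{align*}
\Pr\Big(\sum_{j\in\mathcal I}\zeta_j\ge\max\{z,\eta s\}\Big)\le C^se^{-c_1N(z+\eta s)/2}\le e^{-c_1Nz/2-c_1N\eta s/4},
\end{align*}
provided that $c_0$ is small. With $s=T$ and $z=0$ this bounds $\Pr\{\Omega(\ell)^c\}$, since $NT\ge n$. There are $s$ intervals of size $s$ containing $k$, so summation gives $\Pr(W_k\ge z)\le Ce^{-cN}e^{-c_1Nz/2}$ for $z>0$. The moment bound follows.
\end{proof}

To treat all penalties at once we use the following observation. Suppose that, for each dyadic $\ell\le1$, the variables $X_{\ell,1},\ldots,X_{\ell,T}$ are independent with second moments at most $C$. Their average has standard deviation at most $C\ell^{1/2}$, and hence
\begin{align}
\label{eq:dyadic}
\E\Big\{\sup_\ell\Big|\ell\sum_kX_{\ell,k}\Big|\Big\}\le C+C\sum_\ell\ell^{1/2}\le C.
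\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $\ell$ range over the $O(\log n)$ values that arise from $\max\{h,N^{-1}\}\le c_0$. Put $\Omega_n=\bigcap_\ell\Omega(\ell)$ and
\begin{align*}
\Gamma_n^2=1+\sup_\ell\,(n\ell)^2\,\ell\sum_k(\zeta_k^2+W_k^{4m}).
\end{align*}
Lemma~\ref{lem:local} bounds $\Pr(\Omega_n^c)$. The terms $\zeta_k^2$ contribute a constant to $\E\{\Gamma_n^2\}$, by \eqref{eq:dyadic}. The terms $W_k^{4m}$ contribute at most $C\sum_\ell(n\ell)^2e^{-cn\ell}\le C$. By Young's convolution inequality and the Schwarz inequality,
\begin{align}
\label{eq:U}
\ell\sum_kU_k\le\Big(\ell\sum_kU_k^2\Big)^{1/2}\le C\Gamma_n/N.
\end{align}
Since $\ell\sum_k[g_0]_k^2\le R^2\lambda$, summing \eqref{eq:local} proves \eqref{eq:finite}.

For \eqref{eq:bahadur}, put $w=\hg-g_0$, $x_k=|w|_k$ and $\Delta=w-B-S$. Given $\phi\in\W$, let $\phi_k=\chi_k\phi$. By \eqref{eq:BS},
\begin{align}
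\label{eq:resid}
a(\Delta,\phi_k)=a(w,\phi_k)+2\lambda\langle g_0^{(m)},\phi_k^{(m)}\rangle+\frac1n\sum_il_\alpha'(Y_i^*,g_0(t_i))\phi_k(t_i).
\end{align}
If $\max\{x_k,x_{k+1}\}>1$, we bound the three terms separately. By \eqref{eq:E1}, $|a(\Delta,\phi_k)|$ is at most
\begin{align*}
C\ell\sum_{j=k}^{k+1}(x_j+\beta+Z_j+\gamma)|\phi|_j\le C\ell(x_k^2+x_{k+1}^2+\zeta_k+\zeta_{k+1})(|\phi|_k+|\phi|_{k+1}),
\end{align*}
where we used $Z_j\le C(1+\zeta_j)$. If $\max\{x_k,x_{k+1}\}\le1$, we subtract $L_n'(\hg)\phi_k=0$ from \eqref{eq:resid} and obtain
\begin{align*}
a(\Delta,\phi_k)=\int_0^1\Big\{\int_0^1Jw\phi_k\,dt-\frac1n\sum_il_\alpha''(Y_i^*,g_0(t_i)+sw(t_i))w(t_i)\phi_k(t_i)\Big\}ds.
\end{align*}
By \eqref{eq:E2}, its absolute value is at most $C\ell\sum_{j=k}^{k+1}(Z_j+N^{-1}+\gamma+H_jx_j)x_j|\phi|_j$. Here $(Z_j+H_jx_j)x_j\le C(x_j^2+\zeta_j)$, both on $\mathcal G_j$ and off it. Summing over $k$, we find that Lemma~\ref{lem:lin} applies to $\Delta$ with
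\begin{align}
\label{eq:z}
z_k=C\Big\{\sum_{|j-k|\le1}(x_j^2+\zeta_j)+N^{-2}+\gamma^2\Big\}.
\end{align}
By \eqref{eq:local}, $x_k\le C\{(U_k+\gamma^2)^{1/2}+\beta\}$. Multiplying by $x_k$ and using Young's inequality gives $x_k^2\le C(U_k+\gamma^2+\beta x_k)$. Now \eqref{eq:bahadur} follows from Lemma~\ref{lem:lin}, \eqref{eq:U} and $\zeta_k\le U_k$.

For (ii), Lemma~\ref{lem:cell} and $T\le2/h$ show that, with probability at least $1-Ce^{-x}$,
\begin{align*}
\max_k\zeta_k\le\frac{x+\log(1/h)}{c_1N}\le\frac{c_0}{c_1}<\eta.
\end{align*}
On this event $\Omega(\ell)$ and all the $\mathcal G_k$ hold, and all the $W_k$ vanish. The uniform bound follows from \eqref{eq:local} and \eqref{eq:sob}. For small $c_0$, \eqref{eq:local} also places every global minimizer in the convex set $\{g:\max_k|g-g_0|_k\le\delta\}$. By \eqref{eq:hess}, $L_n$ is strictly convex on this set and has at most one stationary point in it. This proves uniqueness.

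If $h\to0$ and $nh^2\to\infty$, a local minimizer $g$ obeying \eqref{eq:old} has $\max_k|g-g_0|_k^2\le Ch^{-1}\|g-g_0\|^2_{m,\lambda}=o_P(1)$. With probability tending to one it lies in the same set, and so it is the global minimizer.
\end{proof}

\section{Proofs of Theorem 1 and Theorem 3}

From now on the data are clean, so $\gamma=0$. We write $V(t)=V_\alpha(g_0(t))$. Let $G_t\in\W$ be defined by $a(G_t,\phi)=\phi(t)$ for all $\phi\in\W$. Then $G_t(s)=G_s(t)$ and $S=-n^{-1}\sum_i\psi_iG_{t_i}$. By \eqref{eq:norms},
\begin{align}
\label{eq:G}
\|G_t\|_{m,\lambda}^2+\|G_t\|_\infty\le C/h.
\end{align}
Let $\mathcal K\in\W^{m,2}(\R)$ have Fourier transform $1/(1+x^{2m})$, so that $\int|\mathcal K^{(j)}|^2=\kappa_j$. The next lemma is a version of the kernel approximation of \citet{Silverman}.

\begin{lemma}
\label{lem:kernel}
Put $h_t=\{2\lambda/J(t)\}^{1/(2m)}$ and $G_t^*(s)=\{J(t)h_t\}^{-1}\mathcal K((s-t)/h_t)$. As $h\to0$, we have $h\|G_t-G_t^*\|_{m,\lambda}^2\to0$, uniformly in $\alpha\in[0,A]$ and $t\in[h^{1/2},1-h^{1/2}]$.
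\end{lemma}

\begin{proof}
By Fourier inversion, $\int_\R\{J(t)G_t^*\phi+2\lambda G_t^{*(m)}\phi^{(m)}\}=\phi(t)$ for $\phi\in\W^{m,2}(\R)$. Any $\phi\in\W$ extends to $\R$ with its norm $\|\cdot\|_{m,\lambda}$ multiplied by at most $C$; to see this, rescale by $h$ and apply a fixed extension operator at each endpoint. Subtracting $a(G_t,\phi)=\phi(t)$ and taking $\phi=G_t^*-G_t$ on $[0,1]$ gives
\begin{align*}
\|G_t^*-G_t\|_{m,\lambda}^2\le C\|\{J-J(t)\}G_t^*\|^2+C\int_{\R\setminus[0,1]}\{|G_t^*|^2+\lambda|G_t^{*(m)}|^2\}.
\end{align*}
The region $|s-t|\le h^{1/2}$ contributes $o(1/h)$, because $J$ is uniformly continuous, uniformly in $\alpha$. Its complement contributes $o(1/h)$, because $h_t\asymp h$ and $\mathcal K\in\W^{m,2}(\R)$.
\end{proof}

To control the dependence on $\alpha$, define
\begin{align*}
\dot Z_k=\sup_{\alpha\in[0,A]}\max_{s\le n}\big[|\Pk\mathbf 1\{i\le s\}\psi_i|+|\Pk\mathbf 1\{i\le s\}\partial_\alpha\psi_i|\big].
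\end{align*}
By \eqref{eq:supalpha}, Doob's inequality and Lemma~\ref{lem:loss}, $\E\{\dot Z_k^4\}\le CN^{-2}$. Let $\widetilde\psi_i$ be the score for another value $\widetilde\alpha\in[0,A]$. Summation by parts gives
\begin{align}
\label{eq:lip}
\Big|\frac1n\sum_i\psi_i\phi(t_i)\Big|\le C\ell\sum_k\dot Z_k|\phi|_k,\qquad
\Big|\frac1n\sum_i(\psi_i-\widetilde\psi_i)\phi(t_i)\Big|\le C|\alpha-\widetilde\alpha|\,\ell\sum_k\dot Z_k|\phi|_k.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By \eqref{eq:range}, there are deterministic sequences with $\overline h_n\to0$ and $n\underline h_n\to\infty$ such that $\hl^{1/(2m)}\in[\underline h_n,\overline h_n]$ with probability tending to one. Existence follows from Theorem~\ref{thm:2}. We prove \eqref{eq:exactj} uniformly over $(\alpha,h)\in[0,A]\times[\underline h_n,\overline h_n]$. Adding the cases $j=0$ and $j=m$ then gives \eqref{eq:exact}. Put
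\begin{align*}
X=h^{2j}\|B^{(j)}+S^{(j)}\|^2,\qquad\mu=v_j(\alpha)/N+h^{2j}\|B^{(j)}\|^2.
\end{align*}

We first compute the mean of $X$. By Lemma~\ref{lem:kernel} and \eqref{eq:norms}, uniformly for $t\in[h^{1/2},1-h^{1/2}]$,
\begin{align*}
h^{2j+1}\|G_t^{(j)}\|^2=\kappa_jJ(t)^{-2}\{J(t)/2\}^{(2j+1)/(2m)}+o(1).
\end{align*}
The other design points form a vanishing fraction of the sample and are controlled by \eqref{eq:G}. Using (A3) we obtain
\begin{align*}
\E\{h^{2j}\|S^{(j)}\|^2\}=\frac1{n^2}\sum_iV(t_i)J(t_i)^2h^{2j}\|G_{t_i}^{(j)}\|^2=\frac{v_j(\alpha)+o(1)}N.
\end{align*}
Thus $\E\{X\}=\mu+o(r^2)$ uniformly.

Next we bound the variance. For $y\in\R^n$, put $\mathcal Sy=n^{-1}\sum_iy_iG_{t_i}$. By \eqref{eq:norms}, $\|\mathcal Sy\|_{m,\lambda}^2\le Cn^{-1}\sum_iy_i^2$. The non-negative definite matrix $\mathbf M$ of the quadratic form $h^{2j}\|(\mathcal Sy)^{(j)}\|^2$ therefore has operator norm at most $C/n$. Its trace is at most $C/N$, by \eqref{eq:G}. Since the $\psi_i$ are independent and centred with bounded fourth moments,
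\begin{align}
\label{eq:var}
\Var\{X\}\le C\Tr(\mathbf M^2)+\frac Cn\|B\|_{m,\lambda}^2\le\frac{Cr^2}n\le Chr^4.
\end{align}

To obtain uniformity, fix a small $\sigma>0$. Take a $\sigma$-net of the range of $(\alpha,\log\lambda)$ with at most $C/\sigma^2$ points for each dyadic $\ell$. By \eqref{eq:var} and Chebyshev's inequality, the probability that $|X-\E X|>\sigma r^2$ at some net point is at most $C\sigma^{-4}\sum_{\ell\le\overline h_n}\ell$, which tends to zero.

Let tildes refer to the net point closest to $(\alpha,\log\lambda)$. Then $|(a-\widetilde a)(w,\phi)|\le C\sigma\|w\|_{m,\lambda}\|\phi\|_{m,\lambda}$ and $\widetilde a(\widetilde B,\phi)=(\widetilde\lambda/\lambda)a(B,\phi)$. Hence $\|B-\widetilde B\|_{m,\lambda}\le C\sigma\|B\|_{m,\lambda}$, which implies $\widetilde r\asymp r$ and $|\mu-\widetilde\mu|\le C\sigma r^2$. Furthermore,
\begin{align}
\label{eq:Sdiff}
\widetilde a(\widetilde S-S,\phi)=(a-\widetilde a)(S,\phi)+\frac1n\sum_i(\psi_i-\widetilde\psi_i)\phi(t_i).
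\end{align}
Put $M_n^2=1+\sup_\ell n\ell^2\sum_k\dot Z_k^2$, which is $O_P(1)$ by \eqref{eq:dyadic}. From \eqref{eq:lip} and \eqref{eq:Sdiff},
\begin{align*}
\|S\|_{m,\lambda}\le CM_nN^{-1/2},\qquad\|S-\widetilde S\|_{m,\lambda}\le C\sigma M_nN^{-1/2}.
\end{align*}
Thus $|X-\widetilde X|\le C\sigma M_n^2r^2$. As $\sigma$ is arbitrary, $\sup|X-\mu|/r^2\xrightarrow{P}0$.

Finally, $\|B+S\|_{m,\lambda}\le CM_nr$, and $\beta\to0$ uniformly. On $\Omega_n$ and for large $n$, \eqref{eq:bahadur} therefore gives
\begin{align*}
\|\hg-g_0-B-S\|_{m,\lambda}\le C(\Gamma_nN^{-1/2}+\beta M_n)r=o_P(r),
\end{align*}
uniformly in $(\alpha,h)$ and in the minimizer. By \eqref{eq:norms}, $h^{2j}\|\hg^{(j)}-g_0^{(j)}\|^2=X+o_P(r^2)$, which proves \eqref{eq:exactj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $t\in I_k$. By Lemma~\ref{lem:lin}, \eqref{eq:z} and \eqref{eq:local}, on $\Omega_n$ and for all $\alpha$,
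\begin{align*}
|\hg(t)-g_0(t)-B(t)-S(t)|^2\le C\Big(\sum_j\rho_1^{|j-k|}U_j^2+\beta^4+N^{-4}\Big).
\end{align*}
Since $\E\{U_j^2\}\le CN^{-2}$, the right-hand side is $o_P(1/N)$.

By Lemma~\ref{lem:lin} and \eqref{eq:lip}, $\E\{\sup_\alpha|S|_j^2\}\le C/N$ for every cell $j$. Take $\widetilde\lambda=\lambda$ and $\widetilde\alpha=\alpha_0$ in \eqref{eq:Sdiff}. Lemma~\ref{lem:lin} then applies to $\widetilde S-S$ with $z_j=C|\alpha-\alpha_0|(|S|_j+\dot Z_j)$. Hence
\begin{align*}
|S_{\ha,\lambda}(t)-S_{\alpha_0,\lambda}(t)|\le|\ha-\alpha_0|\,O_P(N^{-1/2})=o_P(N^{-1/2}).
\end{align*}

For $\alpha=\alpha_0$, the variable $N^{1/2}S(t)=-N^{1/2}n^{-1}\sum_i\psi_iG_t(t_i)$ has weights of order $N^{-1/2}$, by \eqref{eq:G}. By \eqref{eq:quad} and Lemma~\ref{lem:kernel}, its variance is
\begin{align*}
h\int_0^1VJ^2G_t^2+O(N^{-1})\to\kappa_0V(t)\{J(t)/2\}^{1/(2m)}.
\end{align*}
Lyapunov's theorem gives the normal limit. The last assertion holds because Lemma~\ref{lem:lin}, with $z_k=C[g_0]_k$, gives $\|B\|_\infty\le C\beta$.
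\end{proof}

\section{Proofs of Proposition 1 and the corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
In this proof constants may also depend on $g_0$ and on the assumed bound on $\lambda_n$. A stationary point $g$ satisfies
\begin{align}
\label{eq:EL}
\frac1n\sum_il_\alpha'(Y_i,g(t_i))\phi(t_i)+2\lambda\langle g^{(m)},\phi^{(m)}\rangle=0,\quad\phi\in\W.
\end{align}

Suppose that $N$ is bounded. By \eqref{eq:EL}, $g$ is a polynomial of degree less than $2m$ between consecutive points of $t_0=0,t_1,\ldots,t_{n+1}=1$. Put $z_i^2=n\int_{t_{i-1}}^{t_{i+1}}\{g(t)-g_0(t_i)\}^2dt$. Equivalence of norms on polynomials gives $|g(t_i)-g_0(t_i)|\le Cz_i$. Fix a smooth $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$, and take $\phi=\varphi((n+1)(\cdot-t_i))$ in \eqref{eq:EL}. Integration by parts gives $|l_\alpha'(Y_i,g(t_i))|\le CN^{2m}z_i$.

It follows that $|\psi_i|\le CH(Y_i)z_i$. For small $z_i$ this is the mean value theorem with Lemma~\ref{lem:loss}(b), and otherwise it follows from $|\psi_i|\le CH(Y_i)$. Multiplying these two bounds on $|\psi_i|$ and using the Schwarz inequality,
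\begin{align*}
\frac1n\sum_i\psi_i^2\le C\Big\{\frac1n\sum_iH(Y_i)^4\Big\}^{1/2}\Big\{\frac1n\sum_iz_i^2\Big\}^{1/2}.
\end{align*}
The left-hand side has expectation at least $c$, and its summands are Lipschitz in $\alpha$ with constants $CH(Y_i)^5$. By the law of large numbers it exceeds $c/2$ for all $\alpha$ with probability tending to one, while the average of $H(Y_i)^4$ stays bounded. Since $n^{-1}\sum_iz_i^2\le4\|g-g_0\|^2+o(1)$, the claim follows.

Suppose instead that $\lambda\ge\lambda_*>0$, and take $\phi=g_0$ in \eqref{eq:EL}. If $\|g-g_0\|_{m,1}$ is small, the second term is at least $\lambda_*\|g_0^{(m)}\|^2$. By Lemma~\ref{lem:loss} and \eqref{eq:supalpha}, the first has absolute value at most $C\|g-g_0\|_{m,1}+o_P(1)$, uniformly in $\alpha$. Hence $\|g-g_0\|_{m,1}$, and with it $\|g-g_0\|_{m,\lambda}$, stays bounded away from zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
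Let $\varphi$ be smooth with compact support in $(0,1)$. Write $g_0^{(m)}=(g_0^{(m)}-\varphi)+\varphi$ in \eqref{eq:BS} and integrate the second part by parts. This gives
\begin{align*}
\|B\|_{m,\lambda}\le C(\lambda^{1/2}\|g_0^{(m)}-\varphi\|+\lambda\|\varphi^{(m)}\|).
\end{align*}
Such $\varphi$ are dense in $\mathcal L^2([0,1])$, so $\sup_\alpha\|B\|_{m,\lambda}^2=o(\lambda)$ as $\lambda\to0$. Since $N\lambda=O_P(1)$, the result follows from \eqref{eq:exactj} and \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
Put $B^*=-2(-1)^mg_0^{(2m)}/J$. The boundary conditions give $a(B,\phi)=\lambda\langle JB^*,\phi\rangle$, so $\|B\|_{m,\lambda}=O(\lambda)$. Moreover, $B/\lambda$ minimizes $\int J(\phi-B^*)^2+2\lambda\|\phi^{(m)}\|^2$ over $\phi\in\W$. The minimum tends to zero with $\lambda$, because $\W$ is dense in $\mathcal L^2([0,1])$. Hence $\|B\|^2/\lambda^2\to s(\alpha)$, and the expansion follows from \eqref{eq:exactj}. Its leading term has minimum $c_m\{v_0(\alpha)^{4m}s(\alpha)n^{-4m}\}^{1/(4m+1)}$ over $h$, where $c_m$ depends only on $m$. This gives $\eff(\alpha)$. In the Gaussian case the factors $J_\alpha$ cancel.

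In the binary case, Example~\ref{ex:bin} gives
\begin{align*}
\eff(\alpha)^{-(4m+1)}=\Big\{\int\varpi(g_0)^{1/(2m)}d\mu_1\Big\}^{4m}\int\varpi(g_0)^{-2}d\mu_2.
\end{align*}
Here $\mu_1$ and $\mu_2$ are the probability measures on $[0,1]$ with densities proportional to $b''(g_0)^{1/(2m)-1}$ and $|g_0^{(2m)}|^2b''(g_0)^{-2}$, respectively. For $\alpha>0$, both $\varpi(\theta)$ and $b''(\theta)$ are positive and bounded, and tend to zero as $|\theta|\to\infty$. Take
\begin{align*}
g_0(t)=M\varphi_1(t)+\omega^{-1}\varphi_2(t)\sin(\omega t),
\end{align*}
where $\varphi_1$ and $\varphi_2$ are non-zero, smooth and compactly supported in $(0,1)$. As $\omega\to\infty$, $g_0\to M\varphi_1$ uniformly and $\mu_2$ concentrates on the support of $\varphi_2$.

If the two supports are disjoint, the second factor tends to $\varpi(0)^{-2}$. Now let $M\to\infty$. The normalizing constant of $\mu_1$ diverges, so $\mu_1\{|M\varphi_1|\le x\}\to0$ for every $x$. The first factor therefore tends to zero, and the efficiency is unbounded.

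If instead $0\le\varphi_1\le1$ and $\varphi_1=1$ on the support of $\varphi_2$, the second factor tends to $\varpi(M)^{-2}$. Shrinking both supports makes the first factor tend to $\varpi(0)^2$. Letting $M\to\infty$ shows that the infimum of the efficiency is zero.
\end{proof}

\end{document}
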